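\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\df}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathrm{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A short proof of geometric convergence for trans-dimensional Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Qin states that a trans-dimensional Markov chain on finitely many models converges geometrically in $L^2$ if its within-model moves contract and its between-model moves are irreducible.
This article gives a short, elementary proof with the same hypotheses and the same conclusion.
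The loss of squared norm under the chain is written as a mean squared prediction error, and two inequalities show that this error controls the variance within models and the variance between them.
No decomposition theorem is invoked, and reversibility plays no role.
The argument also yields an explicit bound on the convergence rate that involves no reversibilized kernel.
A non-reversible toy chain shows that this bound is attained up to a constant factor.
\end{abstract}

\section{Introduction} \label{sec:intro}

When several statistical models compete, the posterior distribution lives on a union of parameter spaces, often of unequal dimensions.
Trans-dimensional Markov chain Monte Carlo (MCMC) algorithms, such as the reversible jump sampler of \cite{green}, explore this union by mixing parameter updates with jumps from one model to another.
\cite{qin23} proved that, with finitely many models, such a sampler inherits geometric convergence from its parameter updates, even if it is not reversible.
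The purpose of the present article is to prove that theorem more simply.

We keep the notation of \cite{qin23}.
The models form a finite set~$\K$, and model~$k$ has a parameter space $(\Z_k, \A_k)$ carrying a finite nonzero measure~$\Psi_k$.
Put $\Phi_k = \Psi_k/\Psi_k(\Z_k)$ and $\pi_k = \Psi_k(\Z_k)/\sum_{k'} \Psi_{k'}(\Z_{k'})$.
The target distribution on the disjoint union $\X = \bigcup_{k} \{k\} \times \Z_k$ is given by
\[
\Pi(\{k\} \times \mathsf{A}) = \pi_k \Phi_k(\mathsf{A}), \quad k \in \K, \; \mathsf{A} \in \A_k .
\]

The original proof extends to non-reversible chains the decomposition theorem of \cite{cps}, which was published by \cite{madras}.
That method sandwiches the within-model dynamics between an operator and its adjoint.
\cite{qin25} developed it into a general framework, again with a non-reversible version.
For reversible chains, \cite{jerrum} found a more elementary route: split the variance into within-block and between-block parts, apply the Poincar\'e inequality of the projected chain to the block means, and compare the result with the Dirichlet form.
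Recent inequalities of a similar local--global type include Corollary~14 of \cite{qin26}, for reversible chains with mixture targets, and Theorem~19 of \cite{eberle}, for abstract quadratic forms.

The plan of our proof is that of \cite{jerrum}.
Their Dirichlet form, however, sees only the symmetric part of a kernel, so it does not by itself control the operator norm.
We replace it by the mean square of $f(X') - g(X)$, where $X$ and $X'$ are an earlier and a later state and $g(X)$ is the best predictor of $f(X')$.
This quantity is classical: it links least squares to maximal correlation \citep{breiman}, and it equals the Dirichlet form of the multiplicative reversibilization \citep{fill}.
The observation made here is that, when it is kept as an expression in two functions, the within-model moves force \emph{both} $f$ and $g$ to be close to the \emph{same} function of the model index.
The theorem follows from this in a few lines.

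The article proceeds as follows.
The theorem is stated next, and Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:main} contains the proof.
Section~\ref{sec:toy} tests the resulting bound on a toy chain, and Section~\ref{sec:discussion} compares the argument with the original one.
A supplement, not needed for the theorem, recovers the non-reversible quantitative bound of \cite{qin23}.

\subsection{The theorem: An overview}

Let $P$ be a Markov transition kernel (Mtk) on~$\X$ with $\Pi P = \Pi$.
Operator norms are taken on square integrable functions of mean zero; see Section~\ref{sec:prelim}.

\begin{theorem}[{\citealp[Theorem 1]{qin23}}] \label{thm:main}
Suppose that $P$ satisfies the following two conditions.
\begin{enumerate}
\item[(H1)] For some positive integer $t_0$, every $k \in \K$ admits an Mtk $P_k$ on $\Z_k$ and a constant $c_k > 0$ with
\begin{enumerate}
\item[(i)] $\Phi_k P_k = \Phi_k$;
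\item[(ii)] $\|P_k^{t_0}\|_{\Phi_k} < 1$;
\item[(iii)] $P((k,z), \{k\} \times \mathsf{A}) \geq c_k P_k(z, \mathsf{A})$ for all $z \in \Z_k$ and $\mathsf{A} \in \A_k$.
\end{enumerate}
\item[(H2)] The Mtk $\bar{P}(k, \{k'\}) = \int_{\Z_k} \Phi_k(\df z) \, P((k,z), \{k'\} \times \Z_{k'})$ on $\K$ is irreducible.
\end{enumerate}
Then $\|P^{t_0}\|_{\Pi} < 1$, and $P$ is $L^2(\Pi)$ geometrically convergent.
\end{theorem}

Each hypothesis is matched by one inequality in the proof.
Condition (H1) controls the variance within models through~\eqref{ine:within}, and (H2) controls the variance between models through~\eqref{ine:between}.

\section{Preliminaries} \label{sec:prelim}

Given a probability space $(\Y, \mathcal{F}, \omega)$, write $\langle \cdot, \cdot \rangle_{\omega}$ and $\|\cdot\|_{\omega}$ for the inner product and norm of the real space $L^2(\omega)$, and $L_0^2(\omega)$ for the functions in it with mean zero.
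An Mtk~$\T$ with $\omega \T = \omega$ acts by $\T u(y) = \int \T(y, \df y') \, u(y')$.
This action preserves means and, by Jensen's inequality, does not increase norms.
Its norm on $L_0^2(\omega)$ is
\[
\|\T\|_{\omega} = \sup \{ \|\T u\|_{\omega} : u \in L_0^2(\omega), \; \|u\|_{\omega} \leq 1 \} \leq 1 .
\]

The Mtk $\T$ is called $L^2(\omega)$ geometrically convergent if there is a $\rho < 1$ such that $\|\df (\mu \T^n)/\df \omega - 1\|_{\omega} = O(\rho^n)$ for every probability measure~$\mu$ with a density in $L^2(\omega)$.
It is standard that this holds once $\|\T^s\|_{\omega} < 1$ for some~$s$.
Indeed, if $\mu$ has density $1 + \varphi$, then $\varphi \in L_0^2(\omega)$, the density of $\mu \T^n$ is $1 + (\T^n)^* \varphi$ with $*$ denoting the adjoint, and $\|(\T^n)^* \varphi\|_{\omega} \leq \|\T^s\|_{\omega}^{\lfloor n/s \rfloor} \|\varphi\|_{\omega}$.

Our only tool is the expansion of a square.
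Both marginals of $\omega(\df y) \T(y, \df y')$ equal~$\omega$, so for $u, v \in L^2(\omega)$,
\begin{equation} \label{eq:square}
\begin{aligned}
\iint \omega(\df y) \T(y, \df y') \, [u(y') - v(y)]^2
&= \|u\|_{\omega}^2 + \|v\|_{\omega}^2 - 2 \langle v, \T u \rangle_{\omega} \\
&= \|u\|_{\omega}^2 - \|\T u\|_{\omega}^2 + \|\T u - v\|_{\omega}^2 .
\end{aligned}
\end{equation}
If $u$ has mean zero, then $2 \langle v, \T u \rangle_{\omega} \leq 2 \|\T\|_{\omega} \|u\|_{\omega} \|v\|_{\omega} \leq \|\T\|_{\omega} (\|u\|_{\omega}^2 + \|v\|_{\omega}^2)$, and hence
\begin{equation} \label{ine:square}
\iint \omega(\df y) \T(y, \df y') \, [u(y') - v(y)]^2 \geq (1 - \|\T\|_{\omega}) \left( \|u\|_{\omega}^2 + \|v\|_{\omega}^2 \right).
\end{equation}
It will matter that $v$ need not have mean zero in~\eqref{ine:square}.

\section{Convergence Analysis} \label{sec:main}

\subsection{Decomposition by least squares}

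Fix a positive integer~$t$.
Let $X = (K,Z)$ and $X' = (K',Z')$ be the states at times $0$ and~$t$ of a chain with Mtk~$P$ started from~$\Pi$.
A function $h$ on~$\K$ will also be viewed as the function $(k,z) \mapsto h(k)$ on~$\X$.
Let $H$ be the subspace of $L_0^2(\Pi)$ formed by such functions, and put
\[
\gamma_t = \inf \left\{ \tfrac{1}{2} \E \left[ (h(K') - h(K))^2 \right] : h \in H, \; \|h\|_{\Pi} = 1 \right\},
\]
with $\gamma_t = 1$ if there is only one model.
This is the Poincar\'e constant of the $t$-step flow between models.
In particular, $\gamma_1$ is the Poincar\'e constant of~$\bar{P}$.

\begin{theorem} \label{thm:quantitative}
Assume (i) and (iii) of (H1), and let $a_t = \inf_{k} c_k^t (1 - \|P_k^t\|_{\Phi_k})$.
Then
\begin{equation} \label{ine:quantitative}
1 - \|P^t\|_{\Pi}^2 \geq \frac{a_t \gamma_t}{1 + a_t + \gamma_t} .
\end{equation}
\end{theorem}

\begin{proof}
Take $f \in L_0^2(\Pi)$.
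Let $g = P^t f$, and let $m(k) = \int \Phi_k(\df z) f(k,z)$ be the mean of~$f$ in model~$k$.
Then $m \in H$ and $\|f\|_{\Pi}^2 = \|f - m\|_{\Pi}^2 + \|m\|_{\Pi}^2$.
Write
\[
D = \|f\|_{\Pi}^2 - \|g\|_{\Pi}^2, \qquad R = \|f - m\|_{\Pi}^2 + \|g - m\|_{\Pi}^2 .
\]

\emph{Within models.}
Iterating (iii) gives $P^t((k,z), \{k\} \times \mathsf{A}) \geq c_k^t P_k^t(z, \mathsf{A})$.
Therefore
\begin{equation} \label{ine:within}
\begin{aligned}
D &= \E \left[ (f(X') - g(X))^2 \right] \\
&\geq \sum_{k} \pi_k c_k^t \iint \Phi_k(\df z) P_k^t(z, \df z') \, [f(k,z') - g(k,z)]^2 \; \geq \; a_t R .
\end{aligned}
\end{equation}
The equality is \eqref{eq:square} for $P^t$ with $(u,v) = (f,g)$.
The last step is \eqref{ine:square} for $P_k^t$ with $u = f(k, \cdot) - m(k)$ and $v = g(k, \cdot) - m(k)$.

\emph{Between models.}
Use $\frac{1}{2}(x+y)^2 \leq x^2 + y^2$, and then \eqref{eq:square} for $P^t$ with $(u,v) = (f,m)$:
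\begin{equation} \label{ine:between}
\begin{aligned}
\gamma_t \|m\|_{\Pi}^2 &\leq \tfrac{1}{2} \E \left[ (m(K') - m(K))^2 \right] \\
&\leq \E \left[ (m(K') - f(X'))^2 \right] + \E \left[ (f(X') - m(K))^2 \right] \\
&= \|f - m\|_{\Pi}^2 + D + \|g - m\|_{\Pi}^2 \; = \; R + D .
\end{aligned}
\end{equation}

Together, \eqref{ine:within} and \eqref{ine:between} give
\[
a_t \gamma_t \|f\|_{\Pi}^2 \leq a_t \gamma_t R + a_t (R + D) \leq (\gamma_t + 1 + a_t) D .
\]
Since $D = \|f\|_{\Pi}^2 - \|P^t f\|_{\Pi}^2$, this is~\eqref{ine:quantitative}.
\end{proof}

\subsection{Geometric convergence}

All that is left is to check that the two constants are positive.

\medskip
\noindent{\bf Theorem \ref{thm:main}.}
{\it Under (H1) and (H2), $\|P^{t_0}\|_{\Pi} < 1$, and $P$ is $L^2(\Pi)$ geometrically convergent.}

\begin{proof}
Let $t = t_0$.
As $\K$ is finite, (H1) gives $a_t > 0$.
The chain may pass from model~$k$ to model~$k'$ in its first step and then stay there, so
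\[
\Pr(K = k, \, K' = k') \geq \pi_k \, \bar{P}(k, \{k'\}) \, c_{k'}^{t-1} .
\]
Thus, if $h \in H$ and $\E[(h(K') - h(K))^2] = 0$, then $h(k) = h(k')$ whenever $\bar{P}(k, \{k'\}) > 0$.
By (H2), $h$ is constant, and hence zero.
The infimum defining $\gamma_t$ is attained when $|\K| > 1$, because $H$ is finite dimensional, so $\gamma_t > 0$.
Theorem~\ref{thm:quantitative} now gives $\|P^{t_0}\|_{\Pi} < 1$, and geometric convergence follows as in Section~\ref{sec:prelim}.
\end{proof}

\begin{remark} \label{rem:countable}
Finiteness of $\K$ was used only in the last proof.
Theorem~\ref{thm:quantitative} and its proof hold unchanged for countably many models, provided that $\sum_k \Psi_k(\Z_k) < \infty$.
\end{remark}

\begin{remark} \label{rem:twosided}
Taking $u = v = h$ in \eqref{ine:square} shows that $\gamma_t \geq 1 - \|P^t\|_{\Pi}$.
Since $a_t \leq 1$, $\gamma_t \leq 2$ and $1 - x^2 \leq 2(1-x)$, Theorem~\ref{thm:quantitative} yields the two-sided estimate
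\[
a_t \gamma_t / 8 \leq 1 - \|P^t\|_{\Pi} \leq \gamma_t .
\]
For $t = 1$, this compares $P$ with $\bar{P}$ itself.
Remark~8 of \cite{qin23} has such a comparison, with a better constant and with the spectral gaps of the $P_k$ in place of $1 - \|P_k\|_{\Phi_k}$, when $P$ is positive semi-definite and every $P_k$ is reversible.
Neither assumption is made here.
\end{remark}

\section{Example: A toy chain} \label{sec:toy}

Let $\K$ be the integers modulo~$n$, where $n \geq 4$, and let each $\Psi_k$ be the counting measure on $\Z_k = \{0,1\}$.
Fix $c \in (0,1)$.
From $(k,z)$, the chain redraws~$z$ uniformly with probability~$c$, and otherwise moves to $(k+1,z)$.
It leaves $\Pi$ invariant and is not reversible.
With $P_k(z, \cdot) = \Phi_k$ and $c_k = c$,
\[
a_1 = c, \qquad \gamma_1 = (1-c) [1 - \cos(2\pi/n)] \leq 1 - c .
\]

Both $H$ and its orthogonal complement in $L_0^2(\Pi)$ are invariant under~$P$.
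On $H$, the operator is circulant, with eigenvalues $c + (1-c) e^{2 \pi \mathrm{i} j/n}$ for $j = 1, \dots, n-1$, so its squared norm is $1 - 2c\gamma_1$.
On the complement it is $1-c$ times an isometry, and $(1-c)^2 \leq 1 - 2c\gamma_1$.
Hence
\[
1 - \|P\|_{\Pi}^2 = 2 a_1 \gamma_1 .
\]
Since $1 + a_1 + \gamma_1 \leq 2$, the bound \eqref{ine:quantitative} is within a factor of four of the truth for all $c$ and~$n$.
For comparison, the non-reversible bound of \cite{qin23}, stated as~\eqref{ine:qin} below, gives $1 - \|P\|_{\Pi}^4 \geq 2c^3 \gamma_1$.
This is too small by a factor of order $c^2$.

\section{Discussion} \label{sec:discussion}

The proof in \cite{qin23} has five steps.
It writes $P^t$ as a mixture of a within-model kernel and a residual kernel.
It derives commutation identities between the former and the projection onto~$H$, and uses them to bound $\|P^t P^*\|_{\Pi}$.
It identifies the norm of the projected adjoint with a spectral quantity of an auxiliary Mtk $\overline{P^*P}$ on~$\K$.
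It passes from $\|P^t P^*\|_{\Pi}$ back to $\|P^t\|_{\Pi}$.
Finally, it deduces from (H2) that $\overline{P^*P}$ has a spectral gap.

Here the first four steps are replaced by \eqref{ine:within} and~\eqref{ine:between}.
No residual kernel is needed, because the integrand in \eqref{ine:within} is non-negative and the unwanted transitions can be dropped.
No adjoint or reversibilized kernel is needed in Section~\ref{sec:main}, because \eqref{ine:within} bounds $\|g - m\|_{\Pi}$ as well as $\|f - m\|_{\Pi}$, and these are exactly the error terms in~\eqref{ine:between}.
The fifth step becomes the fact that a function which is constant along the edges of a connected graph is constant.

The simplification concerns the general theorem only.
In an application, (ii) of (H1) must still be verified, and a numerical rate still requires estimates of $a_t$ and~$\gamma_t$.

\section*{Supplement: The bound in terms of $\overline{P^*P}$}

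Let $\K$ be finite or countable, and assume (i) and (iii) of (H1).
The spectral gap of $\overline{P^*P}$ in \cite{qin23} is the number $G = 1 - \sup \{ \|Ph\|_{\Pi}^2 : h \in H, \; \|h\|_{\Pi} \leq 1 \}$.
The non-reversible part of Theorem~7 of that paper states that
\begin{equation} \label{ine:qin}
1 - \|P^t\|_{\Pi}^4 \geq \Big( \inf_k c_k^t \Big)^2 \Big( 1 - \sup_k \|P_k^t\|_{\Phi_k}^2 \Big) G .
\end{equation}
Our within-model step gives this bound too, without the square on the first factor, once it is combined with the device of testing on the range of an adjoint.
That device is due to \cite{qin23}, following \cite{cps}; see also \cite{qin25}.

\begin{proposition}
Let $b_t = \inf_k c_k^t (1 - \|P_k^t\|_{\Phi_k}^2)$.
Then $1 - \|P^t\|_{\Pi}^4 \geq b_t G$.
In particular, \eqref{ine:qin} holds.
\end{proposition}

\begin{proof}
When $u$ has mean zero, the second line of \eqref{eq:square} is at least $(1 - \|\T\|_{\omega}^2) \|u\|_{\omega}^2$.
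Using this in the last step of \eqref{ine:within} gives $D \geq b_t \|f - m\|_{\Pi}^2$, that is,
\[
\|P^t f\|_{\Pi}^2 \leq (1 - b_t) \|f\|_{\Pi}^2 + b_t \|m\|_{\Pi}^2 .
\]
Take $f = (P^t)^* \psi$, where $\psi \in L_0^2(\Pi)$ and $\|\psi\|_{\Pi} \leq 1$.
Then $\|f\|_{\Pi} \leq 1$ and
\[
\|m\|_{\Pi}^2 = \langle m, f \rangle_{\Pi} = \langle P^t m, \psi \rangle_{\Pi} \leq \|Pm\|_{\Pi} \leq \sqrt{1 - G} \, \|m\|_{\Pi},
\]
so $\|m\|_{\Pi}^2 \leq 1 - G$.
Since $b_t \in [0,1]$, it follows that $\|P^t (P^t)^* \psi\|_{\Pi}^2 \leq 1 - b_t G$.
The supremum of the left side over $\psi$ is $\|P^t (P^t)^*\|_{\Pi}^2 = \|P^t\|_{\Pi}^4$, which proves the first claim.
The second follows because $c_k \leq 1$ for every~$k$.
\end{proof}

\end{document}
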